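# A Priori Voting Power under Majority Rule: A Square-Root Lower Bound for Every Delegation Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the a priori voting power of an electorate can become in liquid democracy. We use the LD Penrose-Banzhaf measure of Colley, Delemazure and Gilbert, in which voters choose their actions independently. We prove that, under weighted majority with quota 1/2, the squares of the voters' measures sum to at least an absolute positive constant. This holds for all weights, all delegation probabilities and all networks, including those with cycles. Hence one of the $n$ voters has power $\Omega(1/\sqrt n)$, which is the best possible order. With equal weights and uniform delegation on a vertex-transitive network, every voter has this much power. The bound depends on a delegator being able to take back their vote. If delegators may only switch delegate, we construct acyclic networks on which every voter has power $O(\log n/n)$ under simple majority, and this order is optimal.

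## 1 Introduction

Penrose's square-root law says that a member of an assembly of $n$ independent, unbiased voters is critical under simple majority with probability of order $1/\sqrt n$ [Penrose, 1946]. The law is sensitive to correlations. If the voters share a uniformly distributed bias, the probability falls to order $1/n$ [Chamberlain and Rothschild, 1981].

Liquid democracy (LD) creates correlations of its own, since a delegator copies the vote of their delegate. Colley, Delemazure and Gilbert [2023] extended the Penrose-Banzhaf measure to this setting, with a network restricting the delegations. They showed that their measure is #P-hard to compute, gave a sampling procedure with additive error, and observed that the distribution of power depends strongly on the network. It is natural to ask how far this dependence goes. Can some network dilute everyone's power below the square-root law?

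**Our contribution.** We show that, under weighted majority with quota 1/2, no network can do so by more than a constant factor. The sum of the squared measures is at least an absolute constant, whatever the network, the weights and the delegation probabilities (Theorem 1). For this rule we derive two consequences:

- With equal weights and uniform delegation on a vertex-transitive network, each voter keeps at least a constant fraction of their classical power.
- On every network, the sampling procedure estimates the power vector to a fixed relative Euclidean error from $O(\sqrt n)$ samples. This order cannot be improved for that procedure.

Last, we consider compulsory delegation on acyclic networks, where a delegator can only switch delegate. The bound fails there. Under simple majority, the most powerful voter's power can be as low as $\Theta(\log n/n)$, and no lower (Theorem 2).

### Related Work

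**Voting power without delegations.** For a weighted majority rule without ties, the squared Penrose-Banzhaf measures sum to at least 1/2 [Gotsman and Linial, 1994]. The constant was improved by De, Diakonikolas and Servedio [2012] and by Fang and Wang [2026]. Theorem 1 extends the Gotsman-Linial inequality, with a much smaller constant, to every delegation network. General influence inequalities also apply to delegations [Bourgain et al., 1992], but even for a balanced outcome they only give a voter of power $\Omega(\log n/n)$.

**Power in liquid democracy.** Zhang and Grossi [2021] measure power for given delegations. Grossi et al. [2026] measure it by expected voting weight, which does not depend on the voting rule. The closest work is that of Colley et al. [2023], whose model we adopt. We know of no earlier square-root lower bound for their measure on general networks.

**Techniques.** Lemma 4 uses the Gotsman-Linial argument. Our counting of pairs of delegation chains resembles the tree-graph bounds of Aizenman and Newman [1984] and second-moment estimates for intersecting Markov chains [Lyons et al., 2003]. The network in Theorem 2 adapts the tribes construction of Ben-Or and Linial [1985].

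## 2 Model

Let $V$ be a set of $n$ voters with weights $w_v>0$, and write $w(A)=\sum_{v\in A}w_v$. Each voter votes for the proposal, votes against it, or delegates to an out-neighbour in a digraph $G=(V,E)$. A choice of action for every voter is a *delegation partition*.

Delegations are followed transitively, which gives each voter a final vote $x_v\in\{-1,0,1\}$. The value $0$ is an abstention and occurs when the delegations lead to a cycle. We use *weighted majority*, which accepts the proposal if and only if
$$S=\sum_{v\in V}w_vx_v>0.$$
This is the weighted voting game with quota 1/2 of the non-abstaining weight. With equal weights we call it *simple majority*.

### 2.1 A priori voting power

Voters act independently. Voter $v$ casts each direct vote with probability $p_v/2$ and delegates to an out-neighbour $z$ with probability $P(v,z)$, where $p_v+\sum_zP(v,z)=1$. These numbers are otherwise arbitrary, and $p_v=0$ is allowed.

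The *individual uniformity assumption* of Colley et al. is the case in which delegates are chosen uniformly and $p_v$ depends only on the out-degree. It includes their global uniformity assumption.

**Definition 1** (Colley et al., 2023). Voter $v$ is *critical* in a delegation partition if the proposal is accepted when their action is replaced by a vote in favour, and rejected when it is replaced by a vote against. The *LD Penrose-Banzhaf measure* $M_v$ is the probability that $v$ is critical.

We write $M=(M_v)_{v\in V}$ and let $\|\cdot\|$ denote the Euclidean norm.

**Example 1.** Take equal weights and $n\ge3$. Without delegations, every $M_v$ is $\Theta(1/\sqrt n)$. If one voter votes and all others delegate to that voter, then $M=(1,0,\dots,0)$. Thus delegation can reduce the total power from order $\sqrt n$ to $1$, and it can leave individual voters with none. In both cases, $\|M\|$ is of order $1$.

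## 3 A lower bound for every network

**Theorem 1.** *There is an absolute constant $c>0$ such that, under weighted majority, for every digraph, all positive weights and all delegation probabilities,*
$$\sum_{v\in V}M_v^2\ \ge\ c.$$
*In particular, some voter has $M_v\ge\sqrt{c/n}$.*

Once the delegations are fixed, the direct voters play an ordinary weighted voting game, to which the Gotsman-Linial argument applies. This does not prove the theorem. The powerful voters change with the delegations, and averaging over the delegations can reduce the sum of squares.

*Proof sketch.* We sample a delegation chain in proportion to the weight that it collects, and suppose that $\|M\|$ is very small.

A constant fraction of these chains end in a direct voter whose power is proportional to their accumulated weight. On the other hand, a second-moment inequality shows that chains can become powerful only after collecting almost all their weight. Otherwise, powerful chains would meet too often for $\|M\|$ to be small.

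These two facts force most of the collected weight to come from voters who would normally be lost in cycles. They also force such a chain to produce a near-tie with substantial probability. In a near-tie, however, an early part of a second chain is already critical, because it controls abstaining weight. This is a contradiction. The full proof is in Appendix A. ∎

The constant given by our proof is very small, and we have not tried to optimise it. By Example 1, the order $1/\sqrt n$ is optimal.

There is also a simple companion upper bound. Let $f\in\{-1,1\}$ be the outcome, and let $y_v$ be the direct vote of $v$, with $y_v=0$ if $v$ delegates. The $y_v$ are orthogonal, $\mathbb E y_v^2=p_v$, and $\mathbb E[fy_v]=p_vM_v$. Bessel's inequality therefore gives $\sum_vp_vM_v^2\le1$.

**Corollary 1.** *Consider simple majority on a vertex-transitive digraph under the individual uniformity assumption, with delegation probability $p_d$. Every voter satisfies $M_v\ge\sqrt{c/n}$. If $p_d<1$, then also $M_v\le1/\sqrt{(1-p_d)n}$.*

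*Proof.* All the $M_v$ are equal, so both bounds follow from the inequalities above. ∎

Colley et al. conjectured that, with equal weights on the complete digraph, power strictly increases with $p_d$. In particular, it would never fall below its value at $p_d=0$. Corollary 1 proves this consequence for simple majority up to the factor $\sqrt c$, on every vertex-transitive digraph. It does not settle the conjecture itself.

**Computational aspects.** The sampling procedure of Colley et al. draws $k$ independent delegation partitions and returns the frequency $\widehat M_v$ with which each voter is critical. Their guarantee is additive. Theorem 1 gives a relative one.

**Corollary 2.** *Under weighted majority, for every $t>0$ and $k\ge4\sqrt{n/c}/t^2$, we have $\|\widehat M-M\|\le t\|M\|$ with probability at least $3/4$. For fixed $t<1$, this procedure needs $\Omega(\sqrt n)$ samples in the worst case.*

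*Proof.* We have
$$\mathbb E\|\widehat M-M\|^2\le\frac1k\sum_vM_v\le\frac{\sqrt n\,\|M\|}{k}\le\frac{\sqrt{n/c}}{k}\|M\|^2,$$
and Markov's inequality gives the first claim.

For the second, take unit weights and no delegations. A sample contains a critical voter only if $|S|\le2$, which has probability $O(1/\sqrt n)$. With $o(\sqrt n)$ samples, $\widehat M=0$ with probability tending to $1$. ∎

## 4 Compulsory delegation

Definition 1 credits a delegator with the option of voting directly. Colley et al. also study a restricted proxy model, PV$_r$, in which delegators lack this option. We extend it to acyclic networks.

**Definition 2.** Let $G$ be acyclic. Independently, each sink votes uniformly at random, and each other voter delegates to a uniformly chosen out-neighbour. The *restricted measure* $M^r_v$ is the probability that $v$ can change the outcome, either by changing their vote if $v$ is a sink, or by changing their delegate otherwise.

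When the arcs are exactly those from every delegator to every proxy, this is the PV$_r$ measure.

**Theorem 2.** *Under simple majority, the minimum of $\max_vM^r_v$ over acyclic digraphs on $n$ voters is $\Theta(\log n/n)$. This order is attained with out-degree at most two. In particular, $\sum_v(M^r_v)^2$ can tend to $0$.*

*Proof.* A *block of length $j$* is a directed path of $j$ delegators followed by a sink. Arrange $2^k$ blocks of length $k$ in a row, then $2^{k-1}$ blocks of length $k-1$, and so on down to two blocks of length $1$. Add a final sink. Give each delegator a second arc to the first voter of the next block, or to the final sink if there is no next block.

This uses $N_k=k2^{k+1}+1$ voters. For $n\ge11$, choose the largest $k$ with $2N_k<n$, so that $2^{-k}=O(\log n/n)$. Give each remaining voter a single arc to the start of the first block. These voters form a majority and have restricted measure $0$.

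Call a block *open* if all its delegators follow its internal path. The outcome is the vote of the sink of the first open block, or of the final sink if no block is open. The blocks of length $i$ are all closed with probability $(1-2^{-i})^{2^i}\le1/2$.

A delegator in a block of length $j$ can affect the outcome only if all earlier blocks are closed and the other $j-1$ delegators of the block follow its path. This has probability at most $2^{-(k-j)}2^{1-j}=2^{1-k}$. Similarly, each sink decides the outcome with probability at most $2^{-k}$. This proves the upper bound.

For the lower bound we use the theorem of Bourgain et al. [1992]. If a $\{0,1\}$-valued function of $n$ independent finite random variables has mean in $[1/4,1/2]$, then for some coordinate the function is non-constant in that coordinate with probability $\Omega(\log n/n)$ over the others.

On any acyclic network, $S$ is symmetric. Moreover $\mathbb P(S=0)\le1/2$, since reversing a fixed sink's vote changes $S$. The acceptance probability therefore lies in $[1/4,1/2]$, and the theorem applies to the voters' actions. ∎

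In this construction, the first delegator has $M_v=1$. The two measures thus differ by a factor $\Omega(n/\log n)$ on the same random election.

## 5 Conclusion

Under weighted majority, independent delegations can move a priori power between voters, but they cannot make the Euclidean norm of the power vector arbitrarily small. Theorem 2 shows that this guarantee relies on the option of voting directly.

The best constant in Theorem 1 remains open. Simple majority without delegations shows that it is at most $2/\pi$. It would also be interesting to find the corresponding bound for qualified majorities, where it must depend on the probability of acceptance.

## References

- M. Aizenman and C. M. Newman. Tree graph inequalities and critical behavior in percolation models. *Journal of Statistical Physics*, 36, 1984.
- M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*, 1985.
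- J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson and N. Linial. The influence of variables in product spaces. *Israel Journal of Mathematics*, 77, 1992.
- G. Chamberlain and M. Rothschild. A note on the probability of casting a decisive vote. *Journal of Economic Theory*, 25, 1981.
- R. Colley, T. Delemazure and H. Gilbert. Measuring a priori voting power – taking delegations seriously. arXiv:2301.02462, 2023.
- A. De, I. Diakonikolas and R. A. Servedio. A robust Khintchine inequality, and algorithms for computing optimal constants in Fourier analysis and high-dimensional geometry. arXiv:1207.2229, 2012.
- X. Fang and T. Wang. A two-regime Khintchine inequality and an improved bound on the degree-1 Fourier weight for linear threshold functions. arXiv:2608.27908, 2026.
- C. Gotsman and N. Linial. Spectral properties of threshold functions. *Combinatorica*, 14, 1994.
- D. Grossi, A. Nitsche, G. Papasotiropoulos, O. Skibski, P. Skowron and T. Wąs. Power in liquid democracy: a network centrality approach. arXiv:2608.13188, 2026.
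- R. Lyons, Y. Peres and O. Schramm. Markov chain intersections and the loop-erased walk. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 39, 2003.
- L. S. Penrose. The elementary statistics of majority voting. *Journal of the Royal Statistical Society*, 109, 1946.
- S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.
- Y. Zhang and D. Grossi. Power in liquid democracy. *AAAI*, 2021.

## A Appendix: Proof of Theorem 1

Apart from elementary inequalities, we use only Khintchine's inequality: for independent uniform signs $\tau_i$, we have $\mathbb E|\sum_it_i\tau_i|\ge(\sum_it_i^2/2)^{1/2}$ [Szarek, 1976].

### A.1 Chains and critical sets

We generate a delegation partition from two independent ingredients. The *skeleton* $F$ records, for each voter, either their delegate or the fact that they vote. Independent uniform signs $(\tau_v)_{v\in V}$ supply the direct votes.

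A *path* is a non-empty sequence of distinct voters, also regarded as a set. A path counts as a prefix of itself. The skeleton *contains* a path if each of its voters except the last delegates to the next. The *chain* of $u$ is the longest path from $u$ contained in $F$. It is *live* if its last voter votes; otherwise $u$ abstains.

The voters whose chains end at a direct voter $r$ form a *tree* with root $r$ and weight $T_r$. Thus $S=\sum_rT_r\tau_r$. If $\mathbb ES^2=0$, everyone abstains almost surely and every $M_v$ equals $1$. Otherwise we rescale the weights so that
$$\mathbb ES^2=\mathbb E\sum_rT_r^2=1.$$

For $A\subseteq V$, let $U(A)$ be the set of voters whose chains meet $A$, and put
$$s(A)=w(U(A)),\qquad H(A)=\mathbb E\,s(A),\qquad R(A)=\sum_{u\notin U(A)}w_ux_u.$$
Call $A$ *critical* if $-s(A)<R(A)\le s(A)$, and let $b(A)$ be the probability of this event given the skeleton. A subscript, as in $b_F(A)$, specifies the skeleton. We have $M_v=\mathbb E\,b(\{v\})$. We repeatedly use three facts that follow from the definitions:

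- The quantities $U(A)$, $s(A)$, $R(A)$ and $b(A)$ do not depend on the actions or signs of the voters in $A$.
- Enlarging $A$ cannot decrease $s(A)$ or $R(A)+s(A)$, and cannot increase $R(A)-s(A)$. Hence $H$ and $b$ are monotone in $A$.
- If the skeleton contains a path $\pi$ ending at $v$, then $U(\{v\})=U(\pi)$, and so $b(\{v\})=b(\pi)$.

For a path $\pi=(v_0,\dots,v_k)$, define
$$\rho(\pi)=w_{v_0}\prod_{i<k}P(v_i,v_{i+1}),\qquad\nu(\pi)=\rho(\pi)p_{v_k},\qquad\kappa(\pi)=\mathbb E\frac{b(\pi)}{s(\pi)}.$$
We ignore paths with $\rho=0$ and extend $\nu$ additively to families of paths. Let $h(\pi)$ be the probability that the chain of $v_0$ is live, given that the skeleton contains $\pi$. The paths with prefix $\pi$ have total $\nu$-mass $\rho(\pi)h(\pi)$.

Multiply $b(\{v\})$ by $1=\sum_{u\in U(\{v\})}w_u/s(\{v\})$ and sum over the possible paths from $u$ to $v$. The first and third facts give
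$$M_v=\sum_{\pi\text{ ending at }v}\rho(\pi)\kappa(\pi).$$
For a family $\mathcal A$ of paths, let $\varphi_{\mathcal A}(v)$ be the total $\rho$-mass of its members ending at $v$. Then
$$\kappa\ge y>0\text{ on }\mathcal A\quad\Longrightarrow\quad\|\varphi_{\mathcal A}\|\le\|M\|/y.\tag{1}$$
To bound $\kappa$, we use the Cauchy-Schwarz inequality. For every event $B$,
$$\mathbb E[\mathbf 1_B/s(\pi)]\ge\mathbb P(B)^2/H(\pi).\tag{2}$$

Let $F^\gamma$ be obtained from $F$ by overwriting the choices on a path $\gamma$ so that $\gamma$ becomes a live chain. Its tree in $F^\gamma$ is $U_F(\gamma)$. By independence, for every function $g$,
$$\mathbb E\sum_{u\text{ with live chain}}w_u\,g(\text{chain of }u,F)=\sum_\gamma\nu(\gamma)\,\mathbb E\,g(\gamma,F^\gamma).\tag{3}$$
Taking $g$ to be the weight of the tree gives $\sum_\gamma\nu(\gamma)H(\gamma)=1$.

Throughout, $\theta$ ranges over $\{2^j:j\in\mathbb Z\}$. Summing a geometric series gives, for $t>0$,
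$$\sum_\theta\theta\,\nu\{\gamma:H(\gamma)\ge t\theta\}\le2/t.\tag{4}$$

### A.2 Sampling two voters from the same tree

Define a probability distribution on *samples* $(\gamma,F,u')$ by
$$\mathbb Q(\gamma,F,u')=\nu(\gamma)\,\mathbb P(F)\,w_{u'}\,\mathbf 1[u'\in U_F(\gamma)].$$
We attach the following notation to a sample:

- $u$ is the first voter of $\gamma$, $D=F^\gamma$, and $\gamma'$ is the chain of $u'$ in $D$.
- $m$ is the voter at which $\gamma$ and $\gamma'$ merge, and $\alpha,\alpha'$ are their respective prefixes ending at $m$.
- $T=s_F(\gamma)$ is the weight of their tree in $D$, and $\beta=b_F(\gamma)$ is the probability, given $D$, that its root is critical.

By (3), $(D,u,u')$ has probability $\mathbb P(D)w_uw_{u'}$ whenever $u$ and $u'$ are in the same tree of $D$. Together with the definition of $\mathbb Q$, this gives three properties.

**(Q1)** Given $D$ and the tree, $u$ and $u'$ are independent and chosen in proportion to weight. In particular, their roles can be exchanged.

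**(Q2)** Given $\gamma$ and $\gamma'$, the choices in $D$ outside $\gamma\cup\gamma'$ have their original distribution.

**(Q3)** A possible pair $(\gamma,\alpha')$ has probability $\nu(\gamma)\rho(\alpha')$. Given this pair, $F$ has its original distribution conditioned on containing $\alpha'$.

For $0<\varepsilon<1$, call a sample *$\varepsilon$-regular* if
$$\varepsilon H(\gamma)\le T\le H(\gamma)/\varepsilon,\qquad\mathbb P\big(s(\alpha)\ge\varepsilon H(\gamma)\big)\ge\varepsilon,\tag{5}$$
and the same holds for $\gamma',\alpha'$. The probability in (5) is over a fresh skeleton, with the paths fixed.

**Lemma 1.** *A sample is $\varepsilon$-regular with probability at least $1-12\varepsilon^{1/3}$.*

*Proof.* First,
$$\mathbb Q(T<\varepsilon H(\gamma))=\sum_\gamma\nu(\gamma)\,\mathbb E\big[s(\gamma)\mathbf 1[s(\gamma)<\varepsilon H(\gamma)]\big]\le\varepsilon.$$

By (Q2), the mean of $T$ given $\gamma,\gamma'$ is $H(\gamma\cup\gamma')\le H(\gamma)+H(\gamma')$. Hence $T$ exceeds both $\lambda H(\gamma)$ and $\lambda H(\gamma')$ with probability at most $2/\lambda$. By (Q1) and Jensen's inequality,
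$$\mathbb Q(T>\lambda H(\gamma))\le\sqrt{2/\lambda}.\tag{6}$$

Let $A_\gamma$ be the longest prefix of $\gamma$ with $\mathbb P(s(A_\gamma)\ge\varepsilon H(\gamma))<\varepsilon$, or the empty set if there is none. If the last condition of (5) fails, then $m\in A_\gamma$, so $u'\in U_F(A_\gamma)$. The probability that this happens together with $T\le\lambda H(\gamma)$ is at most
$$\sum_\gamma\nu(\gamma)\,\mathbb E\min\{s(A_\gamma),\lambda H(\gamma)\}\le\varepsilon(1+\lambda).$$

Take $\lambda=\varepsilon^{-2/3}$ here, and apply (6) with this value and with $1/\varepsilon$. Then (5) fails with probability at most $6\varepsilon^{1/3}$. Symmetry gives the lemma. ∎

The next two lemmas show that chains cannot often merge inside a family $\mathcal A$ for which $\|\varphi_{\mathcal A}\|$ is small.

**Lemma 2.** *For every family $\mathcal A$ of paths,*
$$\mathbb Q(\alpha\text{ and all longer prefixes of }\gamma\text{ belong to }\mathcal A)\le\|\varphi_{\mathcal A}\|.$$

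*Proof.* The *entry* of $\gamma\in\mathcal A$ is its shortest prefix that, together with all longer prefixes, belongs to $\mathcal A$. Let $\omega(\gamma)$ be the suffix of $\gamma$ starting at the last voter of its entry. We concatenate paths by identifying their common endpoint.

Suppose that $z$ has a live chain $\omega_z$ in a skeleton. Let $y_z$ be the sum of $\rho(\pi)$ over the paths $\pi$ ending at $z$ for which $\pi\omega_z$ is a path in $\mathcal A$ with entry $\pi$. Let $Y_r$ be the sum of $y_z$ over the tree with root $r$. Conditioning on the chain of $z$ gives
$$\mathbb E\sum_rY_rT_r=\sum_{\gamma\in\mathcal A}\nu(\gamma)H(\omega(\gamma)).$$
The event in the lemma implies $\gamma\in\mathcal A$ and $u'\in U_F(\omega(\gamma))$, so this expression bounds its probability. Since $\mathbb E\sum_rT_r^2=1$, by Cauchy-Schwarz it remains to prove that $\mathbb E\sum_rY_r^2\le\|\varphi_{\mathcal A}\|^2$.

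Expand $\sum_rY_r^2$ over ordered pairs $z,z'$ in the same tree. Their chains have the form $\xi\omega$ and $\xi'\omega$, where $\omega$ is the chain of the voter $v$ at which they merge. The three pieces prescribe the choices of disjoint sets of voters, so their probabilities multiply. Dropping the requirement that $\xi$ and $\xi'$ meet only at $v$, we obtain
$$\mathbb E\sum_rY_r^2\le\sum_v\sum_\omega\mathbb P(\omega\text{ is the live chain of }v)\Big(\sum_{\pi,\xi}\rho(\pi\xi)\Big)^2.$$
The inner sum is over the pairs for which $\pi\xi\omega$ is a path in $\mathcal A$ with entry $\pi$.

For fixed $\omega$, the path $\pi\xi$ determines that entry, and hence the pair $(\pi,\xi)$. Moreover, $\pi\xi$ belongs to $\mathcal A$ and ends at $v$. The inner sum is therefore at most $\varphi_{\mathcal A}(v)$, as required. ∎

**Lemma 3.** *For all families $\mathcal A$ and $\Gamma$ of paths,*
$$\mathbb Q(\alpha,\alpha'\in\mathcal A\text{ and }\gamma,\gamma'\in\Gamma)\le4\nu(\Gamma)\|\varphi_{\mathcal A}\|.$$

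*Proof.* Put $y=\|\varphi_{\mathcal A}\|$, which we may assume is positive. For a path $\pi$, let $\Lambda(\pi)$ be the sum of $\varphi_{\mathcal A}(v)$ over the last voters $v$ of those prefixes of $\pi$ that belong to $\mathcal A$. By symmetry, imposing $\Lambda(\alpha)\le\Lambda(\alpha')$ costs at most a factor $2$. Fix $\gamma\in\Gamma$.

By (Q3), each possible meeting point $m$ contributes at most $\nu(\gamma)\varphi_{\mathcal A}(m)$. The meeting points with $\alpha\in\mathcal A$ and $\Lambda(\alpha)\le y$ therefore contribute at most $\nu(\gamma)y$ in total.

For the other meeting points, the chain of $u'$ in $F$ has $\Lambda>y$. Since
$$\mathbb E\sum_zw_z\Lambda(\text{chain of }z)=\sum_v\varphi_{\mathcal A}(v)^2=y^2,$$
the expected weight of such voters is at most $y$. They also contribute at most $\nu(\gamma)y$. Summing over $\gamma\in\Gamma$ proves the lemma. ∎

**Lemma 4.** *There are absolute constants $a,c_0>0$ such that $\|M\|\le c_0$ implies $\mathbb Q(\beta\ge aT)\ge a^2$.*

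*Proof.* We first show that very heavy trees do not dominate $\mathbb Q$. Within this proof, fix $\varepsilon=48^{-3}$. Consider an $\varepsilon$-regular sample with $\theta\le T<2\theta$, where $\theta\ge2\varepsilon^{-5/2}$. By (5),
$$\varepsilon\theta\le H(\gamma)\le2\theta/\varepsilon,\qquad\mathbb P(s(\alpha)\ge\varepsilon^2\theta)\ge\varepsilon.$$

For every fixed set $A$, we have $\mathbb ER(A)^2\le1$, because the coefficient of $\tau_r$ in $R(A)$ lies in $[0,T_r]$. Chebyshev's inequality shows that, in a fresh election, $\alpha$ is critical with probability at least $\varepsilon-\varepsilon^{-4}\theta^{-2}\ge\varepsilon/2$. By (2), $\kappa(\alpha)\ge\varepsilon^3/(8\theta)$. The same holds for $\alpha'$.

Apply Lemma 3 with $\mathcal A=\{\kappa\ge\varepsilon^3/(8\theta)\}$ and $\Gamma=\{H\ge\varepsilon\theta\}$, and sum over $\theta$ using (1) and (4). With $L=4\varepsilon^{-5/2}$, Lemma 1 gives
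$$\mathbb Q(T>L)\le\tfrac14+64\varepsilon^{-4}\|M\|\le\tfrac12,$$
provided that $\|M\|\le c_0:=\varepsilon^4/256$.

Now let $X=\sum_rT_r^2\mathbf 1[T_r\le L]$, so that $\mathbb EX\ge1/2$. We have $\mathbb E\sum_{r\ne r'}T_r^2T_{r'}^2\le1$. To see this, expand each square over pairs of merging live chains. Pairs in different trees prescribe the choices of disjoint sets of voters, so their probabilities multiply. Dropping disjointness bounds the sum by $(\mathbb E\sum_rT_r^2)^2=1$.

Thus $\mathbb EX^2\le L^2+1$. The inequalities of Khintchine and Hölder give
$$\mathbb E|S|\ge\frac{\mathbb E\sqrt X}{\sqrt2}\ge\frac{(\mathbb EX)^{3/2}}{\sqrt{2\,\mathbb EX^2}}\ge\frac1{4\sqrt{L^2+1}}=:2a.$$

For a root $r$, we have $b(\{r\})=\mathbb E[f\tau_r\mid F]$, where $f\in\{-1,1\}$ is the outcome. Hence $\sum_rT_rb(\{r\})=\mathbb E[|S|\mid F]$, and Bessel's inequality gives $\sum_rb(\{r\})^2\le1$. In terms of $\mathbb Q$,
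$$\mathbb E_{\mathbb Q}[\beta/T]\ge2a,\qquad\mathbb E_{\mathbb Q}[(\beta/T)^2]\le1.$$
Therefore $a\le\mathbb E_{\mathbb Q}\big[(\beta/T)\mathbf 1[\beta\ge aT]\big]\le\mathbb Q(\beta\ge aT)^{1/2}$. ∎

### A.3 Completing the proof

Let $\varepsilon>0$ be a sufficiently small absolute constant, and put
$$\eta=\varepsilon^{10},\qquad\delta=\varepsilon^{20}.$$
Suppose, for a contradiction, that $\|M\|\le\delta^4$. Below, $o(1)$ denotes a quantity tending to $0$ with $\varepsilon$, uniformly over all instances, and "regular" means $\varepsilon$-regular. Call a sample *powerful* if $\beta\ge aT$. By Lemma 4, this has probability at least $a^2$.

The *scale* of $\gamma$ is the power of two $\theta$ with $\theta\le H(\gamma)<2\theta$. Let $\Gamma_\theta$ be the family of paths of scale $\theta$, and put $\nu_\theta=\nu(\Gamma_\theta)$. Then $\sum_\theta\theta\nu_\theta\le1$.

A path $\pi$ is *$\theta$-weak* if $\mathbb P(b(\pi)\ge\delta\theta)<\delta$. For $\gamma\in\Gamma_\theta$, let $\gamma^\circ$ be its longest $\theta$-weak prefix, or the empty set if there is none. In either case,
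$$\mathbb P(b(\gamma^\circ)\ge\delta\theta)<\delta.\tag{7}$$

**Step 1: almost all the weight joins the weak prefix.** If $\pi$ is a prefix of $\gamma\in\Gamma_\theta$ longer than $\gamma^\circ$, then (2) gives
$$\kappa(\pi)\ge\delta\theta\cdot\frac{\delta^2}{2\theta}=\frac{\delta^3}2.$$
Lemma 2 with $\mathcal A=\{\kappa\ge\delta^3/2\}$, together with (1), yields
$$\mathbb Q(m\notin\gamma^\circ)\le2\delta.\tag{8}$$

Let $J$ be the weight of the voters whose chains in $F$ first meet $\gamma$ within $\gamma^\circ$. Given $(\gamma,F)$, the event $m\in\gamma^\circ$ has probability $J/T$. Hence $\mathbb Q(J\le T/2)\le4\delta$.

**Step 2: in a powerful sample, $u'$ usually abstains in $F$.** We first prove that
$$\mathbb Q(\text{powerful and }h(\alpha)\ge\eta)=o(1).\tag{9}$$
By Lemma 1 and Step 1, it suffices to bound the event $\mathcal E$ on which, in addition, the sample is regular, $m\in\gamma^\circ$ and $J>T/2$.

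Consider a sample in $\mathcal E$ with $\gamma\in\Gamma_\theta$, and let $v$ be the last voter of $\gamma^\circ$. In $D$ we have
$$s(\{v\})=J,\qquad R(\{v\})=R(\gamma)+(T-J)\tau,$$
where $\tau$ is the sign of the root and is independent of $R(\gamma)$. Since $J>T/2$, voter $v$ is critical if $0<R(\gamma)\le T$ and $\tau=-1$. They are also critical if $-T<R(\gamma)\le0$ and $\tau=1$. Therefore
$$b_D(\{v\})\ge\beta/2\ge a\varepsilon\theta/2\ge\delta\theta.$$
Regularity also gives $H(\alpha)\ge\varepsilon^2\theta$ and $T\le2\theta/\varepsilon$.

Thus $D$ belongs to the event $B(u,\theta)$ that the longest $\theta$-weak prefix $\pi$ of the chain of $u$ exists and satisfies the following two conditions:

1. Some prefix of $\pi$ has $h\ge\eta$ and $H\ge\varepsilon^2\theta$.
2. The last voter $v$ of $\pi$ has $b(\{v\})\ge\delta\theta$.

We bound this event under the original distribution $\mathbb P$. For a fixed weak path $\pi$, the event that it is the longest weak prefix is determined by the choices of the voters in $\pi$. On that event $b(\{v\})=b(\pi)$, which is independent of those choices. Given $\pi$, condition 2 therefore has probability less than $\delta$.

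Next, condition on the shortest prefix of the chain with $h\ge\eta$ and $H\ge\varepsilon^2\theta$, when there is one. The chain is then live with probability at least $\eta$. Consequently,
$$\sum_uw_u\mathbb P(B(u,\theta))\le\frac\delta\eta\,\nu\{H\ge\varepsilon^2\theta\}.$$
On $\mathcal E$, summing over $u'$ contributes a factor at most $2\theta/\varepsilon$. By (4),
$$\mathbb Q(\mathcal E)\le\sum_\theta\frac{2\theta}\varepsilon\cdot\frac\delta\eta\,\nu\{H\ge\varepsilon^2\theta\}\le\frac{4\delta}{\eta\varepsilon^3}=4\varepsilon^7.$$
This proves (9).

Being powerful depends only on $D$ and the tree, so (Q1) gives (9) with $\alpha'$ in place of $\alpha$. By (Q3), the probability that $h(\alpha')<\eta$ and the chain of $u'$ is live in $F$ is at most $\eta$.

Let $I(\gamma,F)$ be the set of voters $u'\in U_F(\gamma)$ for which the sample is regular, $m\in\gamma^\circ$, $h(\alpha)<\eta$, and $u'$ abstains in $F$. Combining these estimates with Lemma 1 and (8), we obtain
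$$\mathbb Q(\text{powerful and }u'\notin I(\gamma,F))=o(1).\tag{10}$$

**Step 3: many chains produce near-ties.** Let $W_\theta(F)$ be the weight of the voters whose chains in $F$ are live and belong to $\Gamma_\theta$. Call $\gamma\in\Gamma_\theta$ *good for $F$* if:

- **(G1)** $\beta\ge aT$ and $w(I(\gamma,F))>7T/8$;
- **(G2)** $b_F(\gamma^\circ)<\delta\theta$;
- **(G3)** $\nu_\theta\ge\varepsilon^3\theta$;
- **(G4)** $W_\theta(F^\gamma)\le\nu_\theta/\eta$.

By (10) and Markov's inequality, (G1) has $\mathbb Q$-probability at least $a^2-o(1)$. It makes $I(\gamma,F)$ non-empty, so regularity and $\beta\le1$ give
$$\varepsilon\theta\le T\le H(\gamma)/\varepsilon\le2\theta/\varepsilon,\qquad\theta\le1/(a\varepsilon).\tag{11}$$
In particular, if an event has $\mathbb P$-probability at most $y$ for every fixed $\gamma$, then its intersection with (G1) has $\mathbb Q$-probability at most $y/\varepsilon$.

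The remaining conditions each remove only $o(1)$ from the probability of (G1):

- For (G2), the loss is at most $\delta/\varepsilon$, by (7).
- For (G3), scale $\theta$ has $\mathbb Q$-probability at most $2\theta\nu_\theta$. The loss is therefore at most $\sum_{\theta\le1/(a\varepsilon)}2\varepsilon^3\theta^2=O(\varepsilon)$.
- For (G4), voters outside $U_F(\gamma)$ keep their chains in $F^\gamma$, so $\mathbb EW_\theta(F^\gamma)\le\nu_\theta+2\theta$. On the scales satisfying (G3), Markov's inequality bounds the loss by $\eta(1+2\varepsilon^{-3})/\varepsilon$.

Hence $\gamma$ is good with $\mathbb Q$-probability at least $a^2/2$. Let $\mathcal G_\theta(F)$ be the family of good paths of scale $\theta$. By (11),
$$\frac{a^2}2\le\sum_\theta\frac{2\theta}\varepsilon\,\mathbb E\,\nu(\mathcal G_\theta(F)).$$
Since $\sum_\theta\theta\nu_\theta\le1$, there is a scale satisfying (G3) for which
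$$\mathbb E\,\nu(\mathcal G_\theta(F))\ge\frac{a^2\varepsilon}4\,\nu_\theta.\tag{12}$$
We fix this scale for the rest of the proof.

Let $\gamma\in\mathcal G_\theta(F)$. In $F$ we have $s(\gamma^\circ)>7T/8$, and therefore $|R(\gamma^\circ)-R(\gamma)|<T/8$. So $\gamma^\circ$ is critical whenever $|R(\gamma)|\le3T/4$. If $\gamma$ is critical and $\gamma^\circ$ is not, it follows that $3T/4<|R(\gamma)|\le T$.

In $F^\gamma$, the tally is $R(\gamma)+T\tau$, where $\tau$ is an independent sign. Using (G1), (G2) and (11), we conclude that
$$\mathbb P\big(|S|<T/4\ \big|\ \text{the skeleton is }F^\gamma\big)\ge\frac{\beta-b_F(\gamma^\circ)}2\ge\delta\theta.\tag{13}$$

**Step 4: a near-tie makes a second weak prefix critical.** Fix $F$. We first show that the sets $I(\gamma,F)$ rarely overlap much.

For a voter $z$, let $A$ be the longest prefix of their chain in $F$ with $H(A)\le2\theta/\varepsilon^2$, or the empty set if there is none. Suppose that $z\in I(\gamma,F)$ with $\gamma\in\Gamma_\theta$. Regularity of the sample $(\gamma,F,z)$ gives
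$$H(\alpha')\le H(\gamma')\le T/\varepsilon\le2\theta/\varepsilon^2.$$
Thus $m\in A$, and $\gamma$ has a prefix that ends in $A$ and has $h<\eta$.

Consider the paths that end in $A$, have $h<\eta$, and have no proper prefix with both properties. A chain has at most one of them as a prefix, and only if it meets $A$. Their total $\rho$-mass is therefore at most $H(A)$, and their extensions have $\nu$-mass at most $\eta H(A)$. Hence, for every $z$,
$$\nu\{\gamma\in\Gamma_\theta:z\in I(\gamma,F)\}\le2\eta\theta/\varepsilon^2.\tag{14}$$

Give each ordered pair $\gamma_1,\gamma_2\in\mathcal G_\theta(F)$ the mass $\nu(\gamma_1)\nu(\gamma_2)$. Write $I_j=I(\gamma_j,F)$ and $t_j=s_F(\gamma_j)$. By (11) and (14),
$$\sum_{\gamma_1,\gamma_2}\nu(\gamma_1)\nu(\gamma_2)\,w(I_1\cap I_2)\le4\eta\theta^2\nu_\theta/\varepsilon^3.$$
By (G3), the pairs with $w(I_1\cap I_2)>\varepsilon\theta/4$ have mass at most $16\eta\theta\nu_\theta/\varepsilon^4\le16\varepsilon^3\nu_\theta^2$.

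Call a pair *separated* if $t_2\ge t_1$ and $w(I_1\cap I_2)\le\varepsilon\theta/4$. At least half of the total mass has $t_2\ge t_1$. By (12) and Jensen's inequality, the expected mass of separated pairs is at least
$$\Big(\frac{a^4\varepsilon^2}{32}-16\varepsilon^3\Big)\nu_\theta^2.\tag{15}$$

We now bound the same mass from above. For a separated pair, (G1) and (11) give
$$w(I_2\setminus U_F(\gamma_1))\ge\frac{7t_2}8-\frac{t_2}4-\frac{t_1}8\ge\frac{t_1}2.$$
The voters in this set have the same chains in $F^{\gamma_1}$ as in $F$. They still abstain, and their chains still meet $\gamma_2^\circ$. Consequently, in $F^{\gamma_1}$,
$$|R(\gamma_2^\circ)|\le|S|+s(\gamma_2^\circ)-t_1/2.$$
So $\gamma_2^\circ$ is critical there whenever $|S|<t_1/4$. By (13), every separated pair satisfies $b_{F^{\gamma_1}}(\gamma_2^\circ)\ge\delta\theta$. It also satisfies (G4) for $\gamma_1$.

For each fixed $\gamma_2\in\Gamma_\theta$, equations (3) and (7) give
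$$\begin{aligned}
&\sum_{\gamma_1\in\Gamma_\theta}\nu(\gamma_1)\,\mathbb P\big(W_\theta(F^{\gamma_1})\le\nu_\theta/\eta,\ b_{F^{\gamma_1}}(\gamma_2^\circ)\ge\delta\theta\big)\\
&\qquad=\mathbb E\Big[W_\theta(F)\,\mathbf 1\big[W_\theta(F)\le\nu_\theta/\eta,\ b_F(\gamma_2^\circ)\ge\delta\theta\big]\Big]\le\frac\delta\eta\,\nu_\theta.
\end{aligned}$$
Summing over $\gamma_2$ with weights $\nu(\gamma_2)$, the expected mass of separated pairs is at most $\varepsilon^{10}\nu_\theta^2$. Comparing with (15), we get
$$\frac{a^4\varepsilon^2}{32}\le16\varepsilon^3+\varepsilon^{10},$$
which is false for sufficiently small $\varepsilon$.

No restriction on $\varepsilon$ depended on the instance. Hence $\|M\|>\varepsilon^{80}$ for an absolute constant $\varepsilon>0$, and Theorem 1 holds with $c=\varepsilon^{160}$. ∎
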